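# Two anchors suffice: spatial disaggregation with unknown weights on a planar map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial disaggregation recovers regional series from a national total through a spatial autoregression whose weight matrix is taken as known. We ask how many regional series must be observed, or *anchored*, for the weights to be learned instead. Suppose that each border of a planar map carries an unknown symmetric affinity and that no single region disconnects the map. We prove that the total and any two regional series generically identify all the weights and the spatial coefficient, whatever the number of regions. Identification is global under scalar normalization. Under row standardization it holds up to finitely many alternatives, and it is global when the spatial coefficient is close to one. On a general planar map, one anchor per end block suffices. These numbers cannot be lowered in general. Without the total, or without symmetry, a fixed fraction of all regions may have to be anchored. We also construct $\sqrt T$-consistent estimators, whose disaggregated series converge to those computed from the true weights.

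## 1. Introduction

Regional economic series are often published less frequently than their national totals. Tobar et al. (2025) reconstruct them by combining the method of Chow and Lin (1971) with a spatial autoregressive (SAR) model, and they use observed regional values as anchors for the prediction. Their results depend strongly on the weight matrix $W$. For Spanish GDP without anchors, the mean absolute relative error is 0.84 with one choice of $W$ and 0.15 with another. They list the assumption that $W$ is known among the limitations of their method.

Anchors also carry information about $W$, since each anchored series responds to the covariates of every region. How many regions must be anchored before the weights no longer need to be known? A map with $n$ regions can have $3n-6$ borders, most of them far from any anchor, so one would expect the answer to grow with $n$.

The available results do require a growing number of series. Bhattacharjee and Jensen-Butler (2013), for symmetric weights, and de Paula et al. (2019), for general weights, observe every region. Hoskins et al. (2018) recover a weighted graph from all $n$ personalized PageRank vectors, which is the same requirement in another language. For directed networks of known topology, Hendrickx et al. (2019) characterize generic identifiability by disjoint paths. Their condition needs at least as many measured nodes as the largest out-degree. For undirected networks, van Waarde et al. (2018) use the whole impulse response at a zero forcing set, which has $\sqrt n$ nodes on a square lattice. Closest in method, Rin et al. (2026) relate the recovery of electrical admittances to graph rigidity. They find the number of experiments needed for trees, complete graphs, and complete graphs with one edge removed.

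This article answers the question for planar maps. First, we show that the total and any two anchors suffice when no region disconnects the map, and we extend this to all connected planar maps. Second, we give estimators that converge at the parametric rate. Third, we show that the second anchor, the total and the symmetry of the affinities are each needed. On some maps the total does the work of about $n/7$ regional series.

The proof borrows from rigidity theory. Indistinguishable weights produce a *stress* of the type studied in matrix completion (Singer and Cucuringu, 2010; Jackson et al., 2014). Gluck (1975) and Kalai (1985) excluded related stresses on planar graphs placed at generic points in three dimensions. In our problem the points are generated by the unknown weights and are not generic. We therefore adapt the vertex splitting of Whiteley (1990) so that it acts on the weights. All contractions are made into one fixed vertex, as in Schnyder (1990), and general position is obtained in the manner of Linial et al. (1988).

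## 2. Spatial autoregressive model with unknown weights

### 2.1. Definition of the model

Let $G=(V,E)$ be the known contiguity graph of $n\ge3$ regions. The vector $Y_t$ of regional values satisfies

$$Y_t=\rho WY_t+\beta_0\mathbf 1+Z_t\beta+U_t,\qquad t=1,\dots,T,$$

where $Z_t$ is an observed $n\times k$ matrix and $\beta=(\beta_1,\dots,\beta_k)^\top$. Put $F=I-\rho W$.

An *edge matrix* is a real symmetric matrix $X$ with $X_{ij}=0$ unless $ij\in E$. In particular, its diagonal is zero. The unknown affinities form an edge matrix $A=(a_{ij})$. With $D=\operatorname{diag}(A\mathbf 1)$, we consider the two usual normalizations:

$$W=D^{-1}A\quad\text{(row)},\qquad\qquad W=A/\lambda_{\max}(A)\quad\text{(scalar)}.$$

At each date we observe the total and the regions of an anchor set $S\subsetneq V$. Let $H$ have columns $\mathbf 1$ and $e_i$, $i\in S$. The observations are

$$O_t=H^\top Y_t=Q^\top(\beta_0\mathbf 1+Z_t\beta+U_t),\qquad Q=F^{-\top}H. \tag{1}$$

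Two values of $\theta=(W,\rho,\beta_0,\beta,\phi_1,\sigma^2)$ are *equivalent* if they give $(O_t)_{t\ge1}$ the same law. A value is *globally identified* if no other value is equivalent to it. We write

$$\vartheta=(W,\rho,\beta_1),\qquad \Pi(\vartheta)=\beta_1Q .$$

### 2.2. Estimation and inference

**Assumption 1.** The coordinates of $U_t$ are independent stationary Gaussian AR(1) processes with coefficient $|\phi_1|<1$ and innovation variance $\sigma^2>0$.

This is the error model of Tobar et al. (2025).

**Assumption 2.** The graph $G$ is connected and planar, $a_{ij}>0$ for $ij\in E$, and $0<|\rho|<1$.

No functional form is imposed on the affinities, and a region may have any number of neighbors.

**Assumption 3.** For every $w\in V$, each component of $G-w$ contains an anchor.

If $G$ has no cut vertex, Assumption 3 holds for any two anchors. Otherwise it holds with one anchor in each end block, placed away from the cut vertex. Here an *end block* is a maximal connected subgraph without a cut vertex of its own that contains exactly one cut vertex of $G$.

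**Assumption 4.** The vectors $x_t=(1,\operatorname{vec}(Z_t)^\top)^\top$ are nonrandom and bounded, $T^{-1}\sum_t x_tx_t^\top$ has a nonsingular limit, and $\beta_1\ne0$.

Assumption 4 asks that the covariates vary separately across regions. The number $n$ is fixed as $T\to\infty$.

Let $\mathcal M$ be the linear space of matrices $cI-X$, with $c\in\mathbb R$ and $X$ an edge matrix. We use Frobenius norms and inner products. The estimation procedure is as follows.

**Step 1.** Regress $O_t$ on $x_t$ by least squares. This gives estimates $\hat\Pi_l$ of $\beta_lQ$ for $1\le l\le k$. Write $\hat\Pi=\hat\Pi_1$.

**Step 2.** In the scalar case, minimize $\|M\hat\Pi-H\|$ over $M\in\mathcal M$, and read $\hat\vartheta$ from $\hat M=\hat F/\hat\beta_1$.

In the row case, suppose that each region $i$ is also observed at some nonrandom dates $\mathcal T_i$, with

$$\nu_T=\min_i\lambda_{\min}\Big(\sum_{t\in\mathcal T_i}x_tx_t^\top\Big)\to\infty \tag{2}$$

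at an arbitrarily slow rate. Least squares on these dates gives an estimate $\hat\Xi$ of $\Xi(\vartheta)=\beta_1F^{-1}$. Choose $\hat\vartheta$ to bring

$$T\|\Pi(\vartheta)-\hat\Pi\|^2+\nu_T\|\Xi(\vartheta)-\hat\Xi\|^2 \tag{3}$$

within 1 of its infimum.

**Step 3.** For $l\ge2$, put $\hat\beta_l=\langle\hat\Pi_l,\hat Q\rangle/\|\hat Q\|^2$. Let $\hat\beta_0$ be the fitted intercept of the total divided by $\mathbf 1^\top\hat F^{-1}\mathbf 1$. Define $\hat Y_t$ by substituting the estimates in the anchored predictor of Tobar et al. (2025),

$$Y_t^*=\mu_t+\Omega H(H^\top\Omega H)^{-1}(O_t-H^\top\mu_t), \tag{4}$$

where $\mu_t=F^{-1}(\beta_0\mathbf 1+Z_t\beta)$ and $\Omega=F^{-1}F^{-\top}$. Since $H^\top\hat Y_t=O_t$, the result reproduces the total and the anchors exactly.

We now state the main results. The first uses only the series $O_t$. "Almost every" refers to Lebesgue measure.

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

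*i) In the scalar case, $\theta$ is globally identified for almost every $(A,\rho)$. Moreover, $F/\beta_1$ is then the only solution in $\mathcal M$ of the linear equation $M\Pi=H$.*

*ii) In the row case, for almost every $(A,\rho)$, the derivative of $\vartheta\mapsto\Pi$ is injective and only finitely many values are equivalent to $\theta$.*

*iii) In the row case, for almost every $A$ there is $\rho_0<1$ such that $\theta$ is globally identified whenever $\rho_0<\rho<1$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Suppose that Assumptions 1–4 hold, together with (2) in the row case. For almost every $(A,\rho)$, the estimators of $W,\rho,\beta_0,\beta$ have errors $O_p(T^{-1/2})$, and*

$$\frac1T\sum_{t=1}^T\big\|\hat Y_t-\mathbb E(Y_t\mid O_1,\dots,O_T)\big\|^2=O_p(T^{-1}).$$

*Proof.* See Appendix C. ∎

The scattered observations in (2) serve only to select the right neighborhood of parameter values. Their number does not affect the rate.

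### 2.3. Comparison with smaller designs

We say that *identification fails* if almost every parameter value lies on a curve of equivalent values along which $\vartheta$ varies. The matrix $\beta_1F^{-1}$ determines $\vartheta$, so it also varies along such a curve. The regional means $\mu_t$ are then ambiguous as well.

**Theorem 3.** *Under Assumptions 1, 2 and 4, and with either normalization, the following hold.*

*i) If $|E|>2n-2$, identification fails with the total and one anchor.*

*ii) Suppose that an end block is a planar triangulation with at least eight vertices and contains no anchor other than, possibly, its cut vertex. Then identification fails, however many other regions are anchored.*

*iii) For each $N\ge2$ there is a planar graph with $n=7N+2$ vertices and no cut vertex on which fewer than $N$ anchors are insufficient in each of these situations:*

- *the total is not observed;*
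- *the total is observed, but symmetry is dropped, so that $W$ is any row-stochastic matrix whose positive entries are those of adjacent pairs.*

*Proof.* See Appendix D. ∎

Thus two is the exact number of anchors for generic local identification on every planar map with no cut vertex and more than $2n-2$ borders. When there are cut vertices and the end blocks are as in ii), the exact number is the number of end blocks. On the maps in iii), the total and symmetry together reduce the requirement from at least $(n-2)/7$ anchors to two.

## 3. Application: the map of Spain

The fifteen autonomous communities of peninsular Spain have the following numbers of neighbors.

| Communities | Neighbors |
|---|---|
| Castilla y León | 9 |
| Castilla-La Mancha | 7 |
| Aragón | 6 |
| País Vasco, La Rioja, Comunitat Valenciana | 4 |
| Andalucía, Asturias, Cantabria, Extremadura, Murcia, Navarra | 3 |
| Cataluña, Galicia, Madrid | 2 |

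The graph is planar, has no cut vertex, and has $29>2\cdot15-2$ edges. By Theorem 3, the peninsular total and one community do not identify the weights. By Theorem 1, the total and any two communities do, in the senses stated there. Galicia and Asturias, for example, suffice even for the border between Murcia and Andalucía. For comparison, the condition of Hendrickx et al. (2019), which uses neither symmetry nor the total, requires at least nine communities.

### Limitations

Under row standardization we have not proved global uniqueness for general $\rho$. This is why Theorem 2 includes condition (2).

The exceptional null set cannot be removed. Take the octahedron with equal affinities and two opposite anchors. The other four regions then have equal rows in $Q$. Perturbing the four edges between them with alternating signs leaves $Q$ unchanged.

The constants in Theorem 2 depend on the map and the weights, and we report no numerical experiments. Step 1 needs $T>nk$, so it does not apply to the 22 annual observations and three covariates used by Tobar et al. (2025). Dense matrices, such as their Gower matrix, are also outside our scope. A dimension count requires $(1+|S|)n\ge|E|+1$, so a complete graph needs order $n$ anchors.

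## 4. Conclusions

On a planar map, anchors can replace knowledge of the spatial weights. Each observed series supplies about $n$ equations, and a planar map has fewer than $3n$ symmetric weights. When no region disconnects the map, the total and two anchors turn this count into an identification theorem. Global uniqueness under row standardization for general $\rho$, and the dependence of the required sample size on $n$, remain open.

## Appendix A. Matrices and preliminary results

### A.1. Contraction into an anchor

Let $G$ be connected and planar, $|S|\ge2$, and $s\in S$. In this appendix we allow $S=V$. Call $(G,S,s)$ *admissible* if:

- **(a)** for every vertex $w$, each component of $G-w$ contains an anchor;
- **(b)** for every anchor $r\ne s$ there is a vertex $w_r\ne r$ such that $r$ is the only anchor in its component of $G-w_r$.

If $S$ is minimal subject to (a), then (b) holds, because $S\setminus\{r\}$ violates (a). We write $N(s)$ for the set of neighbors of $s$. The graph $G/sv$ is obtained by contracting the edge $sv$ into $s$ and merging parallel edges.

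**Lemma 1.** *If $(G,S,s)$ is admissible and $S\ne V$, there is $v\in N(s)\setminus S$ such that $s$ and $v$ have at most two common neighbors and $(G/sv,S,s)$ is admissible.*

*Proof.* Any subset of $N(s)$ induces an outerplanar graph. We use the standard fact that an outerplanar graph with at least two vertices has two vertices of degree at most two. Call a set a *pocket* if it is an anchor-free component of $G-s-z$ for some $z\ne s$. We first find $v\in N(s)\setminus S$, with at most two neighbors in $N(s)$, such that $G-s-v$ has no anchor-free component.

Suppose that there is no pocket. Let $C$ be a component of $G-s$ containing a vertex outside $S$. The nonempty set $N(s)\cap C$ contains no anchor $r$. Otherwise (b) would force $w_r=s$, and each component of $C-r$ would be a pocket. Any vertex of degree at most two in the graph induced by $N(s)\cap C$ can serve as $v$.

Otherwise, let $R$ be a smallest pocket, a component of $G-s-z$. By (a) with $w=z$, the set $R$ meets $N(s)$. Hence the graph induced by $N(s)\cap(R\cup\{z\})$ has a vertex $v\in R$ of degree at most two. All neighbors of $v$ lie in $R\cup\{s,z\}$, so at most two lie in $N(s)$. Suppose that $R'$ is an anchor-free component of $G-s-v$.

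- If $z\in R'$, the anchor-free set $R\cup R'$ has no outside neighbor except $s$. This contradicts (a).
- If $z\notin R'$, then $R'$ contains a neighbor of $v$, by (a) with $w=s$. It follows that $R'\subseteq R\setminus\{v\}$, which contradicts minimality.

The graph $G/sv$ is connected and planar, and we have just verified (a) for $w=s$. For any other $w$, the components of $(G/sv)-w$ are those of $G-w$ with one edge contracted. For (b), keep $w_r$ if $w_r\notin\{s,v\}$, and take $w_r=s$ otherwise. ∎

### A.2. Positions

Let $A$ now be any edge matrix, with no restriction on signs, and let $L=L(A)=D-A$. Put $M=I-A$ in the scalar case and $M=L$ in the row case. Let $b_0$ and $b_i$, $i\in S$, be the standard basis of row vectors in $\mathbb R^{1+|S|}$. The *position matrix* $P=P(A)$, with rows $p_i$, is defined by

$$p_i=b_i\quad(i\in S),\qquad (MP)_i=b_0\quad(i\notin S). \tag{5}$$

It is defined whenever the block of $M$ on $V\setminus S$ is nonsingular, for instance for small positive weights. Its entries are rational functions of $A$.

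A property is *generic* if it holds outside the zero set of a nonzero polynomial. If a matrix of rational functions has rank at least $m$ at one point, then it has rank at least $m$ generically.

**Lemma 2.** *If $(G,S,s)$ is admissible, the positions of any set of at most three vertices containing $s$ are generically linearly independent.*

*Proof.* The claim is clear if all the vertices are anchors. Enlarging the set if necessary, we may therefore consider a triple $\{s,x,y\}\not\subseteq S$. By (a), there is a path in $G-s$ from $\{x,y\}$ to an anchor. Take a shortest one, say from $x$ to $r$. It avoids $y$ and all other anchors, and $y\notin S$. Fix small positive weights, and multiply those at $y$ by $\eta$.

In the scalar case, set $\eta=0$. Then $p_s=b_s$ and $p_y=b_0$. The $r$th coordinate of $p_x$ is positive, because its Neumann series has nonnegative terms and the path contributes to it. The three vectors are independent.

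In the row case, put $\tilde p_y=\eta p_y$. System (5) becomes

$$\sum_ja_{yj}(\tilde p_y-\eta p_j)=b_0,$$

$$\sum_{j\ne y}a_{ij}(p_i-p_j)+a_{iy}(\eta p_i-\tilde p_y)=b_0\qquad(i\notin S,\ i\ne y).$$

At $\eta=0$ it is nonsingular, since every component of $G-y$ contains an anchor. There $\tilde p_y$ is a positive multiple of $b_0$. The $r$th coordinate of $p_x$ is the probability that the weighted random walk on $G-y$, started at $x$, first enters $S$ at $r$. This probability is positive. Thus $p_s,p_x,\tilde p_y$ are independent at $\eta=0$, and hence for small $\eta>0$. ∎

### A.3. Absence of stresses

**Lemma 3.** *Let $(G,S,s)$ be admissible, and fix an anchor $r\neq s$. Put $K=e_re_r^\top$ in the scalar case and $K=L$ in the row case. For generic $A$, the only edge matrix $X$ and number $c$ satisfying*

$$(XP)_i=c\,(KP)_i\qquad\text{for all } i\ne s \tag{6}$$

*are $X=0$ and $c=0$.*

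*Proof.* It suffices to find one $A$ with this property. We use induction on $|V\setminus S|$.

If $V=S$, the rows of $P$ are independent, so every row of $X-cK$ other than row $s$ vanishes. For positive weights $K_{rr}\ne0$, and the $(r,r)$ entry gives $c=0$. Then $X=0$ by symmetry.

Otherwise, take $v$ from Lemma 1 and put $G'=G/sv$. Let $N_0$ be the set of common neighbors of $s$ and $v$, and let $N_1=N(v)\setminus(N_0\cup\{s\})$. By induction and Lemma 2, choose weights $A'$ on $G'$ for which the conclusion holds and the vectors $p'_j$, $j\in N_0\cup\{s\}$, are independent.

For $\tau>0$, define weights on $G$ by

$$a_{sv}=\tau^{-1},\qquad a_{vj}=0\ \ (j\in N_0),\qquad
a_{vj}=\begin{cases}a'_{sj}&\text{(row)}\\ \tau a'_{sj}&\text{(scalar)}\end{cases}\ \ (j\in N_1).$$

All other edges keep their weights from $A'$. Put $\tilde p_v=p_v$ in the row case and $\tilde p_v=\tau p_v$ in the scalar case. Equation (5) at $v$, multiplied by $\tau$, reads

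$$\tilde p_v-p_s+\tau\sum_{j\in N_1}a'_{sj}(\tilde p_v-p_j)=\tau b_0\qquad\text{(row)},$$

$$\tilde p_v-p_s-\tau^2\sum_{j\in N_1}a'_{sj}p_j=\tau b_0\qquad\text{(scalar)}.$$

The other equations are those of $G'$, with $\tilde p_v$ replacing $p_s$ at the vertices of $N_1$. This system is nonsingular at $\tau=0$. Hence, as $\tau\to0$,

$$\tilde p_v\to p'_s,\qquad p_j\to p'_j\ \ (j\ne v),\qquad (KP)_i\to(K'P')_i\ \ (i\ne s,v).$$

The vector $g=(KP)_v$ does not depend on $\tau$. It equals $b_0$ in the row case and $0$ in the scalar case.

In the scalar case, replacing $p_v$ by $\tilde p_v$ in (6) only rescales the unknowns $X_{vj}$ and the equation at $v$. After this replacement, the coefficients of (6) converge in both cases to those of

$$\sum_{j\ne v}X_{ij}p'_j+X_{iv}p'_s=c\,(K'P')_i\quad(i\ne s,v),\qquad\quad \sum_{j\in N(v)}X_{vj}p'_j=c\,g .$$

The first group is system (6) on $G'$, for the edge matrix $X'$ with $X'_{is}=X_{is}+X_{iv}$ and all other entries unchanged. Therefore $c=0$ and $X'=0$. So $X$ is supported on $sv$ and the edges $sj,vj$ with $j\in N_0$, and $X_{sj}=-X_{vj}$ for these $j$. The last equation becomes

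$$X_{vs}p'_s+\sum_{j\in N_0}X_{vj}p'_j=0,$$

and independence gives $X=0$. The limiting system has full column rank, so (6) has full column rank for small $\tau>0$. ∎

## Appendix B. Proof of Theorem 1

**Reduction to $\Pi$.** By (1) and Assumption 4, the law of the observations determines $\beta_0Q^\top\mathbf 1$ and all the matrices $\beta_lQ$. It also determines the autocovariances $\sigma^2\phi_1^{|h|}(1-\phi_1^2)^{-1}Q^\top Q$. Since $\mathbf 1^\top F^{-1}\mathbf 1>0$, these quantities determine $\theta$ once $\vartheta$ is known.

Conversely, suppose that $\Pi(\vartheta')=\Pi(\vartheta)$. Multiplying $\beta_0,\beta$ by $\beta_1'/\beta_1$, and $\sigma^2$ by its square, extends $\vartheta'$ to a value equivalent to $\theta$. Equivalence classes therefore correspond to fibers of $\Pi$.

Additional anchors only add columns to $\Pi$. We may thus take $S$ minimal subject to Assumption 3, so that $(G,S,s)$ is admissible for any $s\in S$.

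We will use the following observation. If $M$ is any nonsingular matrix and $P$ solves (5), then

$$P\ \text{ and }\ M^{-1}H\ \text{ have the same column space.} \tag{7}$$

Indeed, each column of $MP$ is constant outside $S$, so it lies in the column space of $H$. Also, $P$ has full column rank: if $Pz=0$, then (5) gives $z_i=0$ for $i\in S$, and $z_0=0$ because $S\ne V$.

**i)** Put $B=\rho W$. The matrix $F/\beta_1\in\mathcal M$ solves $M\Pi=H$ and determines $\vartheta$. By (7), it is the only solution provided that

$$(X-cI)P(B)=0\ \text{ with $X$ an edge matrix}\quad\Longrightarrow\quad X=0,\ c=0. \tag{8}$$

Choose any edge matrix $B_1$ satisfying Lemma 3, and write $P=P(B_1)$. Put $\Delta=I+e_re_r^\top$ and $B_2=\Delta B_1\Delta$. By (5), the matrix $\Delta P(B_2)$ is $P$ with its $r$th column doubled. If (8) failed at both $B_1$ and $B_2$, there would be nonzero pairs $(X_1,c_1)$ and $(X_2,c_2)$ with

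$$(X_1-c_1I)P=0,\qquad(\Delta^{-1}X_2\Delta^{-1}-c_2\Delta^{-2})P=0.$$

Lemma 3 forces $c_1\ne0$ and $c_2\ne0$, so we may take both equal to 1. Subtracting gives

$$(X_1-\Delta^{-1}X_2\Delta^{-1})P=\tfrac34\,e_re_r^\top P,$$

which contradicts Lemma 3. Hence (8) holds at one point, and therefore for generic $B$. The map $(A,\rho)\mapsto B$ is a submersion, so (8) holds for almost every $(A,\rho)$.

**ii)** The row-standardized matrices form a manifold $\mathcal W$ of dimension $|E|-1$. Indeed, $D_{jj}/D_{ii}=w_{ij}/w_{ji}$ on each edge, so $W$ determines $A$ smoothly up to scale. Put

$$\kappa=\frac{1-\rho}{\rho},\qquad\Gamma=\kappa^{-1}(I-W^\top)=\kappa^{-1}LD^{-1},$$

$$\Psi=(1-\rho)Q=(I+\Gamma)^{-1}H=\kappa D(L+\kappa D)^{-1}H .$$

Since $\mathbf 1^\top\Psi=\mathbf 1^\top H$, the matrix $\Pi$ and the pair $(\beta_1/(1-\rho),\Psi)$ determine each other smoothly. It is enough to study $(W,\rho)\mapsto\Psi$.

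Fix $(A,\rho)$, and let $P_\kappa$ solve (5) with $M=L+\kappa D$. It is defined because $\rho M=D-\rho A$ is positive definite. It extends smoothly to $\kappa=0$, where it is the position matrix $P_0$ of Lemma 3. Define

$$\Lambda_\kappa(W',\omega)=\omega^{-1}(I-W'^\top)DP_\kappa .$$

We have $\Psi'=\Psi$ if and only if $(\Gamma'-\Gamma)\Psi=0$. By (7), this is equivalent to

$$\Lambda_\kappa(W',\kappa'/\kappa)=\Lambda_\kappa(W,1)=LP_\kappa. \tag{9}$$

Similarly, $\dot\Psi=-(I+\Gamma)^{-1}\dot\Gamma\Psi$. Thus $\Psi$ is an immersion at $(W,\rho)$ exactly when $\Lambda_\kappa$ is an immersion at $(W,1)$. The derivative of $\Lambda_\kappa$ there, in the direction $(\dot A,\dot\omega)$, is

$$(\dot L-L\Theta)P_\kappa,\qquad\Theta=D^{-1}\dot D+\dot\omega I. \tag{10}$$

Suppose that $A$ satisfies Lemma 3 and that (10) vanishes at $\kappa=0$. The anchor columns of $P_0$ sum to $\mathbf 1$, so $L\Theta\mathbf 1=0$. As $G$ is connected, the diagonal matrix $\Theta$ equals $\alpha I$ for some $\alpha$. The edge matrix $X=\dot A-(\alpha-\dot\omega)A$ then has zero row sums, so $L(X)=-X$. The vanishing of (10) becomes

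$$(X+\dot\omega L)P_0=0 .$$

Lemma 3 gives $X=0$ and $\dot\omega=0$. Hence $\dot A$ is proportional to $A$, and $\dot W=0$.

The linear map (10) therefore has rank $|E|$ at this point. Its coefficients are rational in $(A,\kappa)$, so $\Psi$ is an immersion outside a semialgebraic set $\mathcal C$ of dimension less than $|E|$.

Semialgebraic maps do not increase dimension, and discrete semialgebraic sets are finite (Bochnak et al., 1998, Chapter 2). So $\Psi(\mathcal C)$ has dimension less than $|E|$. The same is true of $\Psi^{-1}(\Psi(\mathcal C))$, because $\Psi$ is an immersion off $\mathcal C$. Outside this null set, each fiber consists of points at which $\Psi$ is an immersion. Such a fiber is discrete, and hence finite.

**iii)** Fix positive weights $A$ satisfying Lemma 3, and suppose that the claim fails. By (9), there are $\kappa_m\downarrow0$ and $(W_m,\omega_m)\ne(W,1)$, with $W_m\in\mathcal W$, such that

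$$(I-W_m^\top)DP_{\kappa_m}=\omega_mLP_{\kappa_m}.$$

The left side is bounded and $LP_0\ne0$, so $\omega_m$ is bounded. Along a subsequence, $(W_m,\omega_m)\to(W_*,\omega_*)$. The matrix $W_*$ is stochastic and supported on $E$, and

$$(I-W_*^\top)DP_0=\omega_*LP_0. \tag{11}$$

Summing the anchor columns shows that $D\mathbf 1$ is invariant for $W_*$. This measure is strictly positive, so $W_*$ splits into closed irreducible classes.

Kolmogorov's criterion states that an irreducible finite chain is reversible exactly when the product of transition probabilities around each closed walk is the same in both directions (Kelly, 1979, Section 1.5). Each $W_m$ satisfies these identities, and so does the limit. Applying the criterion to each class shows that $A_*=DW_*$ is symmetric. Now (11) reads

$$(A-A_*)P_0=(\omega_*-1)LP_0 ,$$

and Lemma 3 gives $(W_*,\omega_*)=(W,1)$.

We showed in ii) that $\Lambda_0$ is an immersion at $(W,1)$. By joint smoothness, there is a fixed neighborhood of $(W,1)$ on which $\Lambda_\kappa$ is injective for all small $\kappa$. This contradicts (9) for large $m$. ∎

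## Appendix C. Proof of Theorem 2

The covariance matrix of the AR(1) errors on any set of dates has operator norm at most $\sigma^2/(1-|\phi_1|)^2$. Hence the coefficients in Step 1 have errors $O_p(T^{-1/2})$, and $\hat\Xi-\Xi=O_p(\nu_T^{-1/2})$.

In the scalar case, $M\mapsto M\Pi$ is injective on $\mathcal M$ by Theorem 1 i). The least squares solution is therefore a smooth function of $\hat\Pi$ near $\Pi$. This gives $\hat\vartheta-\vartheta=O_p(T^{-1/2})$.

In the row case, criterion (3) is $O_p(1)$ at the true value, and hence also at $\hat\vartheta$. Its second term gives $\Xi(\hat\vartheta)\to\Xi(\vartheta)$ in probability. Since $\Xi^{-1}=(I-\rho W)/\beta_1$ determines $\vartheta$ continuously, $\hat\vartheta$ is consistent. The first term gives $\Pi(\hat\vartheta)-\Pi(\vartheta)=O_p(T^{-1/2})$. The injective derivative in Theorem 1 ii) then yields $\hat\vartheta-\vartheta=O_p(T^{-1/2})$.

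The remaining coefficients in Step 3 are smooth functions of these estimates and inherit the rate.

Finally, let $J=\Omega H(H^\top\Omega H)^{-1}$. The centered vector $Y_t-Y_t^*=(I-JH^\top)F^{-1}U_t$ has covariance with each $O_{t'}$ proportional to $(I-JH^\top)\Omega H=0$. By normality, $Y_t^*=\mathbb E(Y_t\mid O_1,\dots,O_T)$. Expression (4) is linear in $(x_t,O_t)$, with coefficients that are smooth in the parameters. Since $T^{-1}\sum_t(\|x_t\|^2+\|O_t\|^2)=O_p(1)$, the result follows. ∎

## Appendix D. Proof of Theorem 3

Consider an analytic map from an open subset of $\mathbb R^m$ to a space of smaller dimension. Its rank is locally constant almost everywhere. By the constant rank theorem, almost every point lies on a curve along which the map is constant.

**i)** The parameter $\vartheta$ has dimension $|E|+1>2n-1$. With one anchor, $\Pi$ lies in a fixed hyperplane of $\mathbb R^{n\times2}$. In the scalar case this is because $H^\top\Pi$ is symmetric. In the row case it is because $\mathbf 1^\top\Pi$ is proportional to $(n,1)$. Identification therefore fails.

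**A local count.** Let $R$ be a set of $m$ unanchored regions, and let $\partial$ be the set of its $q\ge1$ outside neighbors. Vary only the weights of edges meeting $R$. These are entries of $A$ in the row case and of $\rho W$ in the scalar case.

Write $Q=D_0M^{-1}H$, where $(D_0,M)=(D,D-\rho A)$ in the row case and $(D_0,M)=(I,F)$ in the scalar case. Eliminating the block $R$ shows that $Q$ depends on the varied weights only through

$$(D_0)_{RR}M_{RR}^{-1}M_{R\partial},\qquad M_{\partial R}M_{RR}^{-1}M_{R\partial},\qquad(D_0)_{\partial\partial},$$

and, if the total is observed, through

$$(D_0)_{RR}M_{RR}^{-1}\mathbf 1,\qquad M_{\partial R}M_{RR}^{-1}\mathbf 1 .$$

The first group contains at most $mq+q(q+1)/2+q$ numbers, and the second contains $m+q$. If more edges meet $R$ than there are such numbers, almost every point lies on a curve along which these numbers, and hence $Q$, are constant. In the row case the curve fixes $D_{\partial\partial}$, so it is not a rescaling of $A$. Identification then fails.

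**ii)** Let $R$ be the end block without its cut vertex, so that $q=1$ and $m\ge7$. There are $3m-3$ edges meeting $R$ and at most $2m+3$ numbers in the count. Since $3m-3>2m+3$, identification fails.

**iii)** Glue $N$ planar triangulations on nine vertices along one common edge $xy$. The result is planar, has no cut vertex, and has $7N+2$ vertices. With fewer than $N$ anchors, the set $R$ of the seven other vertices of some triangulation contains no anchor.

If the total is not observed, the count with $m=7$ and $q=2$ gives 19 numbers. Since 20 edges meet $R$, identification fails.

Now suppose that the total is observed and $W$ is an arbitrary row-stochastic matrix on the graph. The identity $Q=H+\rho W^\top Q$, restricted to $R$, shows that the rows of $Q$ indexed by $R$ lie in the span of $b_0$, $Q_x$ and $Q_y$. Consider matrices $X$ supported on the 42 ordered adjacent pairs in $R\cup\{x,y\}$. The equation $X^\top Q=0$ imposes at most 27 linear conditions, and $X\mathbf 1=0$ imposes 9. There is therefore a nonzero solution. For small $\tau$, the matrix $W+\tau X$ is row-stochastic, has the same support as $W$, and gives the same $Q$. ∎
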